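# Multiple Depot Ring Star Problem with Power-Law Assignment Costs: The Asymptotic Integrality Gap and the Limits of Improving It

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Multiple Depot Ring-Star Problem (MDRSP), rings through the depots visit some of the customers, and the remaining customers are attached to a ring or a depot. We study how far the linear programming bound of Sundar and Rathinam can be improved when the routing costs form a metric and the assignment costs are proportional to its $p$-th power. As the integer $p$ grows, the worst-case integrality gap over all metrics is $(\kappa+o(1))p$, where

$$\kappa=\max_{a>0}\left\{a\ln\frac{a+1}{a}+\ln\frac{a+2}{a+1}\right\}=1.1029\ldots$$

The lower bound needs only one depot. It survives every valid inequality in the assignment variables alone, together with every valid inequality that links the routing variables to the assignments of a single customer. The upper bound holds for any number of depots and uses only the assignment and connectivity constraints. For one depot and fixed $p$, we also show that the best ratio attainable in polynomial time is $(\ln 2+o(1))p$, unless $\mathcal P=\mathcal{NP}$.

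## 1 Introduction

The MDRSP models networks with two layers, in which a few customers lie on rings and the others communicate with a nearby ring vertex. Sundar and Rathinam [14] formulate it as an integer program, derive several families of valid inequalities and facets, and solve it by branch-and-cut. Their work extends the polyhedral studies of the ring-star problem [12] and the multiple depot traveling salesman problem [2]. In their experiments the root bound is typically within 0.5% of the optimum. We ask how weak this bound can be, and how much further inequalities of the same kind could help.

One application named in [14] is the collection of sensor data by vehicles. There, travel cost is proportional to distance, while transmission energy is commonly modeled as a power of distance. We therefore take the assignment cost to be proportional to the $p$-th power of the routing metric. The test instances in [14] have $p=1$.

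For $p=1$, constant-factor algorithms are known for the closely related connected facility location problem and its tour version [5,9,13,15]. The rounding method in [9,13] stretches assignment distances by a constant factor, which gives a bound exponential in $p$ for our costs. For facility location without rings, the authors in [8] give instances with gap approaching $1.463$, now known to be the exact metric gap [10]. The authors in [7] extend this type of bound to squared metrics and relaxed triangle inequalities. Adapted to the ring-star problem, the covering construction behind these results yields about $p\ln2$ (see Sec. 6).

Rings introduce a second source of error: different customers may decompose the same fractional routing into different rings. Integrality gaps for group Steiner trees [11] exploit a similar freedom, but have no assignment distances to respect. Cuts restricted to one block of variables are studied for general stochastic integer programs in [3]. We know of no earlier determination of the ring-star gap for power-law costs.

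In this article, we show that the gap is $(\kappa+o(1))p$ as $p\to\infty$. Sec. 4 constructs the lower bound for a relaxation that includes all the inequalities in [14] and complete descriptions of both the routing and the assignment sub-problems. Sec. 5 proves a matching upper bound without these additions, so they do not change the leading term. Sec. 6 shows that, with one depot, other polynomial-time bounds can lower the coefficient from $1.1029\ldots$ to $\ln 2=0.6931\ldots$, and no further unless $\mathcal P=\mathcal{NP}$.

## 2 Problem Description

Let $D$ be the set of depots, $T$ the set of customers, and $\ell$ a metric on $V=D\cup T$. Several vertices may share a location. We write $N(j,r)=\{v\in V:\ell_{jv}\le r\}$, and $\ell(j,S)$ for the distance from $j$ to a set $S$.

A feasible solution consists of disjoint simple cycles (rings), each containing exactly one depot, and an assignment of each unvisited customer to a visited customer or a depot. A ring may consist of a depot and one customer. An edge $e$ of a ring costs $\ell_e$, and assigning $j$ to $v$ costs $\lambda\ell_{jv}^p$. Here $p\ge3$ is an integer, and $\lambda>0$ is part of the instance. Let $\mathrm{OPT}$ be the minimum total cost.

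We will use the following consequence of the triangle inequality. Suppose a multigraph has even degrees and each of its nontrivial components contains a depot. Then it can be shortcut to rings of no greater length that visit the same customers.

## 3 Mathematical Formulation

As in [14], $x_e$ is the number of times edge $e$ is used, $y_{jv}$ indicates that customer $j$ is assigned to $v$, and $y_{jj}=1$ means that $j$ is visited. The *basic relaxation* $R_0$ consists of the non-negative vectors $(x,y)$ with

$$x(\delta(j))=2y_{jj},\qquad \sum_{v\in V}y_{jv}=1\qquad\forall j\in T,\tag{1}$$

$$x(\delta(S))\ge2\sum_{v\in S}y_{jv}\qquad\forall S\subseteq T,\ j\in S.\tag{2}$$

### 3.1 Additional valid inequalities

The *strengthened relaxation* $R_1$ is obtained from $R_0$ by adding:

- **(a)** for each customer $j$, every valid inequality in the variables $x$, $(y_{vv})_{v\in T}$ and $(y_{jv})_{v\in V}$;
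- **(b)** every valid inequality in the variables $y$ alone;
- **(c)** the inequalities $x(\delta(S))\ge2(y_{ij}+y_{jk}+y_{ki})$ for distinct $i,j,k\in S\subseteq T$.

Family (a) contains every valid routing inequality. It also contains the path elimination, pair and 2-matching constraints numbered (5), (6) and (15)–(17) in [14]. The two odd-hole families in [14] belong to (b) and (c). Thus the relaxation in [14] lies between $R_1$ and $R_0$.

Let $\Gamma_i(p)$ be the supremum, over all instances, of $\mathrm{OPT}$ divided by the minimum cost over $R_i$. Then $\Gamma_1(p)\le\Gamma_0(p)$.

### 3.2 The constant $\kappa$

Put $L(a)=\ln(1+1/a)$ and $g(a)=aL(a)+L(a+1)$, so that $\kappa=\max_{a>0}g(a)$. The following lemma is proved in the Appendix.

**Lemma 1** *The maximum of $g$ is attained at a point $a^*\in(1,2)$. Moreover, if $0<a\le b\le a+1$, then*

$$aL(a)+\min\left\{b,\frac{1+b-a}{2}\right\}L(b)\le\kappa.\tag{3}$$

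## 4 A Lower Bound on the Gap

The instance has two sides, joined by edges of length one. In the relaxation, each crossing between the sides serves new customers. An actual ring that crosses back and forth keeps meeting almost the same customers, and must make a longer jump to find new ones. The difference comes from walks in a hypercube. A walk can move steadily away from any one prescribed point, but its distance from a random point changes slowly.

### 4.1 The instance

Fix $p$, and put $a=a^*$, $a_1=a$ and $a_2=a+1$. Let $M$ and $n$ be large integers, and let $Q=\{0,1\}^n$ with Hamming distance $|\alpha\oplus\alpha'|$. The locations are the nodes of the following graph, and $\ell$ is its shortest-path metric.

*Sites.* A site is a triple $(\alpha_1,\alpha_2,s)\in Q\times Q\times\{1,2\}$. Its *side* is $s$ and its *label* is $\alpha_s$. A *crossing edge* of length $1$ joins $(\alpha_1,\alpha_2,1)$ to $(\alpha_1,\alpha_2,2)$. A *cube edge* of length $M^{-3}$ joins two sites with the same side and label whose other coordinates differ in one bit.

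*Types.* A type is a tuple $\theta=(s,z,b,J)$ with $s\in\{1,2\}$, $z\in Q$, $b\in\{0,\ldots,M^2-1\}$ and $J\subseteq\{0,\ldots,n\}$. For this type, the *block* of $\alpha\in Q$ is

$$\left\lfloor(|\alpha\oplus z|+b)/M^2\right\rfloor.$$

Let $A_\theta$ be the set of sites on side $s$ whose label has its block in $J$. The node $\theta$ is joined to every site of $A_\theta$ by an edge of length $a_s$.

*Root.* The root is joined to every other node by an edge of length $a+2$. It holds the depot.

Cube edges preserve the side and the label, and every other edge has length at least one. Hence

$$\ell(\theta,v)\ge a_s+1\qquad\text{for every location }v\notin A_\theta\cup\{\theta\}.\tag{4}$$

In a *random type of side $s$*, we choose $z$ and $b$ uniformly and put each index in $J$ with probability $M^{-2}$, all independently. At each type $\theta$ of side $s$ we place $K_s\Pr(\theta)$ customers, called *terminals*. The integers $K_1,K_2$ are large multiples of the common denominator of these probabilities, chosen so that $K_2a_2^p/(K_1a_1^p)\to1$. We set $\lambda=2M^2/(pK_1a_1^p)$.

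At every site and at the root we also place $m$ numbered *auxiliary* customers. The number $m$ depends only on $M$ and is specified below.

In this section $p$ is fixed, and $o(1)$ refers to letting first $K_1$, then $n$, and then $M$ tend to infinity. In particular,

$$\lambda K_sa_s^p=(1+o(1))\,2M^2/p\qquad(s=1,2).\tag{5}$$

### 4.2 A fractional solution

The next lemma uses a direction-preserving Markov chain of the kind studied in [4].

**Lemma 2** *For each $z\in Q$ there is a random walk of $M^3$ steps in $Q$ such that*

1. *each step is uniformly distributed over the directed edges of $Q$, and*
2. *the distance from $z$ is strictly monotone along the walk, with probability tending to one as $n\to\infty$.*

*Proof* Each directed edge has one of two directions, toward $z$ or away from it. Start with a uniform directed edge. Suppose that $i$ edges of the current direction enter the current head and $i'=n-i$ leave it. With probability $\min\{1,i'/i\}$, continue along a uniformly chosen one of the latter. Otherwise, go back along the edge just used.

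Consider one of the $i'$ leaving edges. The transition probabilities into it from the $i$ entering edges sum to $\min\{i/i',1\}$. The transition probability from its own reverse is $1-\min\{1,i/i'\}$. The chain is therefore doubly stochastic, which proves the first claim.

The head of each step is uniform in $Q$, so $i'/i\to1$ in probability. A union bound over the $M^3$ steps proves the second claim. □

**Lemma 3** *The relaxation $R_1$ contains a point of cost at most $2M^2(1+2/p+o(1))$.*

*Proof* We define one random ring for each type $\theta=(s,z,b,J)$, in such a way that all these rings have the same edge and vertex marginals.

Take two independent walks from Lemma 2, one for $\alpha_1$ and one for $\alpha_2$. A *segment* starts on side 1 at their initial points and performs $M$ rounds. Each round advances $\alpha_2$ by $M^2$ steps, crosses to side 2, advances $\alpha_1$ by $M^2$ steps, and crosses back. A segment has length $2M+2$.

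Let $\pi_\theta$ be the probability that a segment meets $A_\theta$. If both walks are monotone, the labels visited on side $s$ lie in at least $M$ distinct blocks. For fixed $s,z,b$, it follows that

$$\mathbb E_J\,\pi_\theta\ge(1-o(1))\bigl(1-(1-M^{-2})^M\bigr)=(1-o(1))/M.$$

The variance of $\pi_\theta$ over $J$ is at most the probability that two independent segments visit a common block on side $s$. For this to happen, their initial values of $|\alpha_s\oplus z|$ must differ by at most $2M^3+M^2$. These values are independent binomial variables, so the variance tends to zero as $n\to\infty$. Consequently,

$$\mathbb E_J\min\{1,M\pi_\theta\}=1-o(1).\tag{6}$$

Realize the segment as a function of a uniform $\omega\in[0,1)$, so that it meets $A_\theta$ exactly when $\omega<\pi_\theta$. Take the $M$ segments given by $\omega+i/M \pmod 1$, for $0\le i<M$. Each has the original distribution, and at least one meets $A_\theta$ with probability $\min\{1,M\pi_\theta\}$.

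List the locations of these segments in order, inserting the root between consecutive segments. Repeat each entry $M$ times in succession, and let $m$ be the number of entries in the resulting list. The ring leaves the depot, visits auxiliary customer number $t$ at the $t$-th location for $t=1,\ldots,m$, and returns. It is a simple cycle of length at most

$$M\bigl(2M+2+2(a+2)\bigr)=2M^2(1+o(1)).$$

By the first claim of Lemma 2 and the independence of the two walks, the joint distribution of two consecutive entries does not depend on $\theta$. Define $x_e$ and $y_{vv}$ as these common edge and vertex marginals. An auxiliary customer is assigned to the depot whenever it is not visited.

For a terminal $j$ of type $\theta$, define $(y_{jv})_v$ using the ring constructed for $\theta$. If the ring meets $A_\theta$, consider the $M$ repetitions of its first entry in $A_\theta$. With probability $1-1/M$, assign $j$ to a uniformly chosen one of them. In all other cases, assign $j$ to the depot. Then

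$$y_{jv}\le y_{vv}/M\quad(v\in T),\qquad\sum_{v\in T}y_{jv}\le1-1/M.\tag{7}$$

By (5) and (6), the terminals of each side cost at most $(1+o(1))2M^2/p$. The assignment cost of the auxiliary customers tends to zero as $K_1\to\infty$. This gives the stated cost, and it remains to verify membership in $R_1$.

For any one customer $j$, we have exhibited a random ring and an assignment of $j$ with the prescribed marginals. Assigning all other unvisited customers to the depot gives a random feasible solution. Hence (1), (2) and family (a) hold.

For family (b), select each auxiliary customer $v$ independently with probability $y_{vv}$, and put the selected customers on a ring. For a terminal $j$, let $X_j$ be the sum of $y_{jv}/y_{vv}$ over the selected $v$. Assign $j$ to a selected $v$ with probability $y_{jv}/(y_{vv}X_j)$, or to the depot if $X_j=0$. By (7), $\mathbb E[X_j\mid v\text{ selected}]\le1$. Jensen's inequality then shows that $j$ is assigned to $v$ with probability at least $y_{jv}$. Redirect the surplus, and all unselected auxiliary customers, to the depot. The resulting random feasible solution has expected assignment vector exactly $y$, so (b) holds.

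Finally, a positive assignment between distinct customers always goes from a terminal to an auxiliary customer. At most one of $y_{ij},y_{jk},y_{ki}$ is therefore positive, and (c) follows from (2). □

### 4.3 Integer solutions

**Lemma 4** *The instance satisfies $\mathrm{OPT}\ge2M^2(\kappa p-3\ln p-o(1))$.*

*Proof* Consider a solution of routing cost $\Lambda$. We may assume $\Lambda\le4pM^2$. Replace each ring edge by a shortest path in the graph of Sec. 4.1. An *excursion* is a maximal run of sites in the resulting closed walk, together with its entering and leaving edges.

Let $E_1$ be the number of excursions, and let $E_2$ be the number that contain a site on side 2. Every excursion has length at least $2a$. From a site on side 2, the part of the excursion in either direction has length at least $a+1$. Thus

$$\Lambda\ge2aE_1+2E_2.\tag{8}$$

Fix a side $s$ and choose a random type of that side. Along each excursion, $\alpha_s$ follows a walk in $Q$. Split these walks into parts of at most $M^3$ steps. Each step has length $M^{-3}$, so at most $E_1+\Lambda\le2\Lambda$ parts are needed.

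Within a part, the change in $|\alpha_s\oplus z|$ from the first point to any other is a sum of at most $M^3$ independent random signs, one for each bit in which the points differ. By the standard bound for a maximum of sub-Gaussian variables, the expected range of $|\alpha_s\oplus z|$ on a part is at most $2\sqrt{2M^3\ln(M^3+1)}$.

The range on an excursion is at most the sum of the ranges on its parts. An integer interval of range $\Delta$ meets $1+\Delta/M^2$ blocks on average over $b$. At most $E_s$ excursions contain sites of side $s$. The expected number of blocks visited on side $s$ is therefore at most

$$E_s+\frac{4\Lambda\sqrt{2M^3\ln(M^3+1)}}{M^2}=E_s+o(M^2).$$

Put $t_s=E_s/M^2$. By the independence of $J$ and Jensen's inequality, the walk misses $A_\theta$ with probability at least

$$(1-M^{-2})^{E_s+o(M^2)}=e^{-t_s}-o(1).$$

The walk passes through at most $\Lambda$ type nodes, each of probability at most $2^{-n}$. By (4), a fraction at least $e^{-t_s}-o(1)$ of the terminals of side $s$ is therefore assigned over a distance of at least $a_s+1$. Using (5) and (8), the total cost divided by $2M^2$ is at least

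$$at_1+\frac1p e^{pL(a)-t_1}+t_2+\frac1p e^{pL(a+1)-t_2}-o(1).$$

For $A,C>0$ and real $t$, we have $At+Ce^{-t}\ge A(1+\ln(C/A))$. Applying this twice, with $1<a<2$, bounds the last expression below by $p\,g(a)-3\ln p-o(1)$. □

**Proposition 1** *For every $p\ge3$, we have $\Gamma_1(p)\ge\kappa p-3\ln p-3$, even for instances with one depot.*

*Proof* Lemmas 3 and 4 give $\Gamma_1(p)\ge(\kappa p-3\ln p)/(1+2/p)$, and $2\kappa<3$. □

*Remark 1* Additional depots may be placed at the root without affecting either lemma. The bound thus holds for every prescribed number of depots.

## 5 A Matching Upper Bound

Fix $(x,y)\in R_0$ and $\varepsilon\in(0,1/2]$. Define

$$\bar x=\frac{x}{1-\varepsilon},\qquad \bar B=\sum_e\ell_e\bar x_e,\qquad C_j=\sum_v\ell_{jv}^p\,y_{jv},$$

and choose radii $\rho_j\ge(C_j/\varepsilon)^{1/p}$. Markov's inequality and (2) give

$$\bar x(\delta(S))\ge2\qquad\text{whenever }N(j,\rho_j)\subseteq S\subseteq T.\tag{9}$$

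We first build a cheap forest near all customers. This step combines the clustering in [9,13] with a standard moat argument [1].

**Lemma 5** *For every $\zeta>0$ there is a forest $F$ of length at most $(2+4/\zeta)\bar B$, containing all depots and having one depot in each tree, such that every customer $j$ is within distance $(2+\zeta)\rho_j$ of a vertex of $F$.*

*Proof* Examine the customers in non-decreasing order of radius. Select $j$ if its distance from $D$ and from all previously selected customers exceeds $(2+\zeta)\rho_j$. Let $F$ be a minimum spanning tree on the selected customers and $D$, with $D$ treated as one node. Only the length bound needs proof.

Put $\eta=\zeta/(2+\zeta)$. Distinct selected customers satisfy $\ell_{ij}-\rho_i-\rho_j\ge\eta\ell_{ij}$, and also $\ell(i,D)-\rho_i\ge\eta\,\ell(i,D)$.

For $s>0$, join two nodes if their distance is at most $s$. For each component $W$, let $S_W$ be the union of the balls $N(i,\rho_i+\eta s/2)$ over its selected customers. These sets are disjoint. If $W$ does not contain $D$, then $S_W$ contains no depot, and $\bar x(\delta(S_W))\ge2$ by (9). The length of $F$ is the integral over $s$ of the number of such components.

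Suppose that a directed edge $(u,v)$ leaves some $S_W$ at time $s$. From time $s+2\ell_{uv}/\eta$ onward, both ends lie in one ball, so it leaves none of the sets. Summing over both orientations of every edge gives $2\ell(F)\le4\bar B/\eta$. □

**Proposition 2** *For any number of depots, $\Gamma_0(p)\le\kappa p+O(p/\sqrt{\ln p})$.*

*Proof* Take all $\rho_j>0$, and set

$$\varepsilon=\frac1{2\sqrt{\ln p}},\qquad\gamma=\frac{\ln p}{2p},\qquad\tau=(1+\varepsilon)^2p.$$

Let $F$ be given by Lemma 5 with $\zeta=2$. We will attach a set $Z$ of customers, called *centers*, to $F$, and then add random short walks between centers.

*Choice of the centers.* For the current set $Z$, define

$$h(v)=\min\bigl\{\max\{\rho_z,\ell_{zv}\}:z\in Z,\ \ell_{zv}\le4\rho_z\bigr\},$$

with $\min\emptyset=\infty$. For a customer $j$, let $I_j=[\rho_j,\min\{4\rho_j,\ell(j,D)\})$. A directed edge $(u,v)$ *crosses* at $r\in I_j$ if $\ell_{ju}\le r<\ell_{jv}$. The crossing is *bad* if $h(u)>(1+\varepsilon)r$, and *good* otherwise. Let $\beta_j(r)$ be the total $\bar x$-value of the bad crossings at $r$.

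Start with $Z=\emptyset$ and examine the customers in non-decreasing order of radius. Add $j$ to $Z$ if $\int_{I_j}\beta_j(r)\,dr>\gamma\rho_j$. Adding $j$ removes all its bad crossings, and $h$ never increases. At the end, therefore,

$$\int_{I_j}\beta_j(r)\,\frac{dr}r\le\gamma\qquad\forall j\in T.\tag{10}$$

When $j$ is added, charge $\bar x_e\ell_e$ to each directed edge $e=(u,v)$ that has a bad crossing. An edge crosses on an interval of length at most $\ell_e$, so these charges sum to more than $\gamma\rho_j$.

Each charge to $(u,v)$ reduces $h(u)$ by a factor greater than $1+\varepsilon$. After its first charge, made by a customer $i$, we have $h(u)\le4\rho_i$. Every later charge requires $h(u)>(1+\varepsilon)\rho_i$. A directed edge is thus charged at most $1+\ln4/\ln(1+\varepsilon)\le3/\varepsilon$ times, and

$$\sum_{z\in Z}\rho_z\le\frac{6\bar B}{\varepsilon\gamma}.\tag{11}$$

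*Random pieces.* Consider an edge $e=uv$ with $\ell_e>0$, where $h(u)\le h(v)$ and $h(u)<\infty$. Put

$$a=h(u),\qquad b=\min\{h(v),\,a+\ell_e\}.$$

Let $z$ be a center attaining $h(u)$. Let $z'$ attain $h(v)$ if $b=h(v)$, and let $z'=z$ otherwise. Then $\ell_{zu}\le a$ and $\ell_{z'v}\le b$. Define

$$\mu_u=\frac\tau2\bar x_eL(a/\ell_e),\qquad\mu_v=\frac\tau2\bar x_eL(b/\ell_e).$$

Add independent Poisson numbers of two kinds of pieces.

- With mean $\mu_u-\mu_v$, add the closed walk $z,u,z$.
- With mean $\mu_v$, add a piece visiting both ends of $e$. If $\ell_e<a+b$, this is the walk $z,u,v,z'$. Otherwise it is the pair of closed walks $z,u,z$ and $z',v,z'$.

We budget $2a$ for the first kind and $\min\{a+\ell_e+b,\,2a+2b\}$ for the second. By (3), applied to $a/\ell_e$ and $b/\ell_e$, the expected budget for $e$ is

$$2a\mu_u+\min\{2b,\ \ell_e+b-a\}\mu_v\le\kappa\tau\ell_e\bar x_e.\tag{12}$$

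For either end $w$ of any edge $e$, the pieces of $e$ that visit $w$ have total mean at least

$$\frac\tau2\,\bar x_e\ln\bigl(1+\ell_e/h(w)\bigr).\tag{13}$$

*Construction of the rings.* The walks $z,u,v,z'$ with $z\ne z'$ form a multigraph on $Z$. A spanning forest of this multigraph contains a set of edges whose removal makes all degrees even. Replace each walk in this set by the two closed walks $z,u,z$ and $z',v,z'$.

A replacement preserves the visited vertices and increases the budget by

$$a+b-\ell_e\le2a\le8\min\{\rho_z,\rho_{z'}\}.$$

The edges of a forest can be charged to distinct endpoints, so the total increase is at most $8\sum_z\rho_z$.

Now add two copies of $F$, and two copies of an edge from each center to its nearest vertex of $F$. All degrees are even, and every nontrivial component contains a depot. Shortcut to rings. By (11) and (12), their expected length is at most

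$$\left(\kappa\tau+8+\frac{96}{\varepsilon\gamma}\right)\bar B=\left(\kappa p+O\!\left(\frac p{\sqrt{\ln p}}\right)\right)\sum_e\ell_ex_e.\tag{14}$$

*Assignment cost.* Let $\Delta_j$ be the distance from $j$ to the nearest ring vertex or depot. It never exceeds $\min\{4\rho_j,\ell(j,D)\}$.

Fix $r_0\in I_j$. The values $r\in[\rho_j,r_0]$ at which $(u,v)$ has a good crossing form an interval of length at most $\ell_{uv}$, contained in $[h(u)/(1+\varepsilon),\infty)$. The integral of $1/r$ over this interval is at most $(1+\varepsilon)\ln(1+\ell_{uv}/h(u))$. Only one orientation of an edge can cross. Hence (9), (10) and (13) show that the pieces meeting $N(j,r_0)$ have total mean at least

$$\frac{\tau}{2(1+\varepsilon)}\int_{\rho_j}^{r_0}\bigl(2-\beta_j(r)\bigr)\frac{dr}r\ge(1+\varepsilon)p\left(\ln\frac{r_0}{\rho_j}-\frac\gamma2\right).$$

It follows that $\Pr(\Delta_j>r)\le\sqrt p\,(\rho_j/r)^{(1+\varepsilon)p}$ for all $r\ge\rho_j$. Integrating gives

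$$\mathbb E\,\Delta_j^p\le\rho_j^p\,(1+\sqrt p/\varepsilon).$$

As $\rho_j^p$ decreases to $C_j/\varepsilon$, this bound tends to $O(\sqrt p\ln p)\,C_j$. Together with (14), this proves the proposition. □

Propositions 1 and 2 yield the main result.

**Corollary 1** *For metric routing costs and assignment costs $\lambda\ell^p$, every relaxation between $R_1$ and $R_0$ has worst-case integrality gap $(\kappa+o(1))p$ as $p\to\infty$. In particular, this holds for the relaxation in [14].*

## 6 Polynomial-Time Bounds

We now allow any bound that can be computed in polynomial time from rational data. The first result adapts the reduction in [8].

**Proposition 3** *For every sufficiently large fixed $p$, it is $\mathcal{NP}$-hard to approximate $\mathrm{OPT}$ within a factor smaller than $(p\ln2-3\ln p)/(1+3/p)$, even with one depot.*

*Proof* We use the following result in [6]. For all constants $c_0,\eta>0$, it is $\mathcal{NP}$-hard, given a set system and an integer $k$, to distinguish between two cases:

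1. Some $k$ sets cover all elements.
2. For $1\le q\le c_0k$, any $q$ sets leave at least a fraction $(1-1/k)^q-\eta$ of the elements uncovered.

We may assume that every element lies in a set and that $k$ exceeds any prescribed constant. Put $s=p\ln2-3\ln p$, $c_0=p$ and $\eta=e^{-s}/4$.

Create a location for the depot, for each set and for each element. An element has distance $1$ from the sets containing it, and all other distances are $2$. Place one customer at each of the $m$ sets and $2^pm$ customers at each element. Choose $\lambda$ so that assigning all element customers over distance one costs $2k/p$.

In case 1, a ring through the cover gives total cost at most $2(k+1)+4k/p\le2k(1+3/p)$.

In case 2, consider any ring. Let $Y$ consist of the visited sets and the visited elements that lie in none of them. These locations have mutual distance $2$, so the ring has length at least $2|Y|$. Replace each element in $Y$ by a set containing it. Every element still uncovered is assigned over distance $2$.

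If $|Y|<sk$ and $k$ is large, at least a fraction $e^{-s}/2$ of the elements is uncovered. Their assignments cost at least $(2k/p)\,2^pe^{-s}/2=kp^2$. Thus $\mathrm{OPT}\ge2ks$ in case 2. □

**Proposition 4** *For one depot and fixed $p$, one can compute in polynomial time a lower bound on $\mathrm{OPT}$ and a random feasible solution whose expected cost is at most $p\ln2+O(\sqrt p)$ times that bound.*

*Proof* Optimize over $R_0$, separating (2) by minimum cuts [14]. Take $\varepsilon=1/2$ and rational radii with $2C_j\le\rho_j^p\le3C_j$. Apply Lemma 5 with $\zeta=1/\lceil\sqrt p\rceil$. This gives a tree $F$ of length $O(\sqrt p)\,\mathrm{OPT}$. Let $\varphi(v)$ be the distance from $v$ to the vertices of $F$, and put $t=\lceil p\ln(2+\zeta)\rceil$.

For a path $P$ with at most $2p^2$ vertices, let $c_P$ be its length plus the values of $\varphi$ at its two ends. The two ends may coincide. Let $U$ be the value of the polynomial-size program

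$$\min\ t\sum_Pc_Pz_P+\lambda\sum_{j,P}\ell(j,P)^pz_{jP}\quad\text{subject to}\quad\sum_Pz_{jP}=1,\quad0\le z_{jP}\le z_P.$$

Select each path independently with probability $\min\{1,tz_P\}$, and join its ends to $F$. Duplicate edges of $F$ to make all degrees even, and shortcut to a ring.

Let $G_j(r)$ be the sum of $z_{jP}$ over the paths within distance $r$ of $j$. The ring is farther than $r$ from $j$ with probability at most $e^{-tG_j(r)}\le1-G_j(r)+e^{-t}$. It is never farther than $(2+\zeta)\rho_j$. Integrating shows that the expected cost is at most

$$W=2\ell(F)+U+\lambda\sum_j\rho_j^p.$$

It suffices to prove $W\le(p\ln2+O(\sqrt p))\,\mathrm{OPT}$, since dividing $W$ by this factor then gives the required lower bound.

Traverse an optimal ring from the depot. Keep a vertex $v$ exactly when its distance from the last kept vertex is at least $\varphi(v)/p$. Every edge $uv$ of the shortened ring satisfies $\varphi(u)+\varphi(v)\le(2p+1)\ell_{uv}$. Number these edges consecutively and delete the residue class modulo $2p^2$ of least total length. The remaining paths have at most $2p^2$ vertices each, and their costs $c_P$ sum to at most $(1+1/p)\,\mathrm{OPT}$.

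Suppose the optimal solution serves $j$ at $v$, and put $\sigma_j=\max\{\ell_{jv},\rho_j\}$. Then $\varphi(v)\le4\sigma_j$, so a kept vertex lies within distance $(1+4/p)\sigma_j$ of $j$. Since $\lambda\sum_j\sigma_j^p\le4\,\mathrm{OPT}$, we obtain

$$U\le\bigl(t(1+1/p)+4e^4\bigr)\mathrm{OPT}.$$

Finally, $t=p\ln2+O(\sqrt p)$, which proves the bound on $W$. □

## 7 Conclusion

For metric routing costs and $p$-th power assignment costs, the MDRSP relaxation has worst-case gap $(1.1029\ldots+o(1))p$. Complete descriptions of the routing and assignment sub-problems, together with all single-customer linking inequalities, leave the leading term unchanged. With one depot, the best polynomial-time bound has ratio $(\ln2+o(1))p$, unless $\mathcal P=\mathcal{NP}$.

These results are asymptotic in $p$ and concern general metrics. They do not determine the gap for small $p$ or for the planar instances tested in [14]. With an unbounded number of depots, the best polynomial-time coefficient lies between $\ln2$ and $\kappa$, and its value is left open.

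## A Appendix

*Proof of Lemma 1* Direct differentiation gives

$$g'(a)=L(a)-\frac2{a+1}+\frac1{a+2},\qquad g''(a)=\frac{a^2-a-4}{a(a+1)^2(a+2)^2}.$$

Thus $g'$ first decreases from $+\infty$ and then increases to $0$. It has exactly one zero, where $g$ is largest.Since $g(1)=g(2)=\ln3$, this zero lies in $(1,2)$, and $\kappa>\ln3$. Numerically, $a^*\approx1.394$ and $\kappa\approx1.1029$.

We turn to (3). The function $sL(s)$ is increasing and concave. If $a+b\le1$, the left side of (3) is therefore $aL(a)+bL(b)\le L(1/2)=\ln3$.

Otherwise $b\in[\max\{a,1-a\},\,a+1]$, and the left side is $aL(a)+\frac12(1+b-a)L(b)$. The function

$$1/L(b)=\int_0^1b^s(b+1)^{1-s}\,ds$$

is positive and concave. A non-negative affine function divided by such a function is quasi-convex, so it suffices to check the endpoints of the interval.

- At $b=a+1$, the value is $g(a)\le\kappa$.
- At $b=1-a$, the previous case applies.
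- At $b=a\ge1/2$, the value is $(a+\frac12)L(a)=\operatorname{artanh}(\xi)/\xi$, where $\xi=1/(2a+1)\le1/2$. This is increasing in $\xi$, and so is at most $\ln3$. □

## References

1. Agrawal, A., Klein, P., Ravi, R.: When trees collide: an approximation algorithm for the generalized Steiner problem on networks. SIAM J. Comput. 24 (1995)
2. Benavent, E., Martínez, A.: Multi-depot multiple TSP: a polyhedral study and computational results. Ann. Oper. Res. 207 (2013)
3. Dey, S.S., Molinaro, M., Wang, Q.: Analysis of sparse cutting planes for sparse MILPs with applications to stochastic MILPs. Math. Oper. Res. 43 (2018)
4. Diaconis, P., Holmes, S., Neal, R.M.: Analysis of a nonreversible Markov chain sampler. Ann. Appl. Probab. 10 (2000)
5. Eisenbrand, F., Grandoni, F., Rothvoß, T., Schäfer, G.: Connected facility location via random facility sampling and core detouring. J. Comput. Syst. Sci. 76 (2010)
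6. Feige, U., Lovász, L., Tetali, P.: Approximating min sum set cover. Algorithmica 40 (2004)
7. Fernandes, C.G., Meira, L.A.A., Miyazawa, F.K., Pedrosa, L.L.C.: A systematic approach to bound factor-revealing LPs and its application to the metric and squared metric facility location problems. Math. Program. 153 (2015)
8. Guha, S., Khuller, S.: Greedy strikes back: improved facility location algorithms. J. Algorithms 31 (1999)
9. Gupta, A., Kleinberg, J., Kumar, A., Rastogi, R., Yener, B.: Provisioning a virtual private network: a network design problem for multicommodity flow. STOC (2001)
10. Hajiaghayi, M., Mahdian, M., Mirrokni, V.: Metric facility location at the approximation threshold. arXiv:2611.35229 (2026)
11. Halperin, E., Kortsarz, G., Krauthgamer, R., Srinivasan, A., Wang, N.: Integrality ratio for group Steiner trees and directed Steiner trees. SIAM J. Comput. 36 (2007)
12. Labbé, M., Laporte, G., Rodríguez Martín, I., Salazar González, J.J.: The ring star problem: polyhedral analysis and exact algorithm. Networks 43 (2004)
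13. Ravi, R., Salman, F.S.: Approximation algorithms for the traveling purchaser problem and its variants in network design. ESA (1999)
14. Sundar, K., Rathinam, S.: Multiple depot ring star problem: a polyhedral study and exact algorithm. arXiv:1407.5080 (2014)
15. Swamy, C., Kumar, A.: Primal-dual algorithms for connected facility location problems. Algorithmica 40 (2004)
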